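# LEAST CONTROL FUNCTIONS IN DC SEMI-INFINITE PROGRAMMING: EXISTENCE IN THE PLANE AND A COUNTEREXAMPLE IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local optimality conditions of Correa, López, and Pérez-Aros for DC semi-infinite programs require a convex control function that is common to all the data and differentiable at the solution. We determine the dimensions in which this function can always be chosen before the solution is known. If a family of functions has a finite control on an open convex subset of the plane, then it has one whose subdifferential, at every point, fits into a translate of the subdifferential of every control defined near that point. This single control is differentiable wherever any local control is. In each dimension $n\ge3$ we construct a $\mathcal C^1$ DC function with the opposite behavior: every point admits a control differentiable there, but every control is nondifferentiable at almost every point of a fixed hyperplane.

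**Key words.** DC functions, control function, semi-infinite programming, minimal pairs of convex sets

**AMS subject classifications.** 90C26, 90C34, 26B25, 52A10

## 1. Introduction

In [7] Hartman proved that being a difference of convex functions (DC) is a local property: a function that is DC near each point of an open convex subset of $\mathbb R^n$ is DC on the whole set. The decomposition is never unique, and the choice of a good one is a recurring question in optimization (see, e.g., [8]).

Correa, López, and Pérez-Aros [4] study the problem

$$\min\ \psi(z)\quad\text{s.t.}\quad \varphi_t(z)\le0\ \ \forall t\in T \tag{1.1}$$

when one convex function $h$, called a *control*, makes $\psi+h$ and all the $\varphi_t+h$ convex. Their global conditions accept any finite control. Their local conditions [4, Theorems 5.10 and 6.5] need a control that is differentiable at the point being tested. That point is unknown, and it moves when the data are perturbed. It is therefore natural to seek an improvement in which a single control, fixed in advance, serves at every point where some control does. This amounts to asking whether Hartman's local-to-global principle can preserve differentiability.

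Two lines of earlier work treat a single point. Kopecká and Malý [9] found a DC function on $\mathbb R^2$ that is strictly differentiable at the origin but has no decomposition differentiable there, and Pavlica [10] found one of class $\mathcal C^1$. Thus some singularities of a control are unavoidable, and the first derivatives of the data do not detect them.

The second line concerns positively homogeneous functions, whose decompositions correspond to pairs of compact convex sets. Scholtes [13] and Grzybowski [5] proved that equivalent minimal pairs in the plane are unique up to translation, and [5] shows that this fails in $\mathbb R^3$; see also Bauer [2] and, for unbounded sets, [6]. Tran and Wang [14] give a canonical minimal decomposition of conewise linear functions of two variables. The limits of that construction are studied in [3].

We treat all points at once, for arbitrary families of data. In the plane, a family with a finite control has one whose subdifferential is the smallest possible, up to translation, at every point (Theorem 4.1). Two consequences hold for functions on open convex subsets of $\mathbb R^2$. First, such a function is a difference of $\mathcal C^1$ convex functions as soon as each point has a local decomposition differentiable at that point. Second, every DC function has a decomposition whose critical points are critical for all other decompositions.

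For $n\ge3$ the improvement is impossible, even for smooth data. Theorem 5.1 gives a $\mathcal C^1$ function for which no individual singularity is unavoidable, although every control is singular at almost every point of a hyperplane. This obstruction differs from those in [5, 9, 10], which can be seen at a single point.

Section 2 fixes the notation, and section 3 contains the operations used to modify controls. The planar theorem is proved in section 4, and the counterexample is built in section 5. Section 6 applies both results to the programs of [4]. Some comments close the paper.

## 2. Notation

We use the Euclidean norm, with closed unit ball $\mathbb B$, and write $t_+:=\max\{t,0\}$. The total variation of a measure $\lambda$ is $\|\lambda\|$, and $\lambda_\pm$ are its positive and negative parts. The support function of a nonempty compact convex set $A$ is $\sigma_A$. For two such sets,

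$$A\sqsubset B\quad\text{means that}\quad A+v\subseteq B\ \text{ for some vector } v.$$

Comparing support functions shows that $A+D\sqsubset B+D$ implies $A\sqsubset B$, with the same $v$.

Let $U\subseteq\mathbb R^n$ be open and convex, and let $\mathcal F$ be a family of real-valued functions on $U$. A *control* of $\mathcal F$ on an open convex set $V\subseteq U$ is a convex function $h:V\to\mathbb R$ such that $\varphi+h$ is convex on $V$ for all $\varphi\in\mathcal F$. In the notation of [4], $\mathcal F\subseteq\Gamma_h(V)$. We assume that $0\in\mathcal F$, which does not change the controls.

Adding a convex function, in particular an affine one, to a control gives a control. The set of controls on $U$ is denoted by $\mathcal H$. It is closed under locally uniform convergence, so it is completely metrizable in that topology.

**Definition 2.1.** A control $h$ is *least at $z$* if $\partial h(z)\sqsubset\partial k(z)$ for every control $k$ defined near $z$.

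For a DC function $G$ and a unit vector $e$, the *jump* of $G$ in the direction $e$ is

$$[G]_e(z):=G'(z;e)+G'(z;-e).$$

It is linear in $G$. For convex $G$ it equals the width of $\partial G(z)$ in the direction $e$. In the plane we write $z=(x,y)$, denote the right and left partial derivatives in $y$ by $G^+$ and $G^-$, and put $[G]:=G^+-G^-$.

We shall use the following standard facts.

- For finite convex functions, $h(z+d)=h(z)+\sigma_{\partial h(z)}(d)+o(\|d\|)$, and $(h,z)\mapsto h'(z;e)$ is upper semicontinuous [11, Theorem 24.5].
- Compositions of DC mappings between open subsets of Euclidean spaces are locally DC [7].
- The second derivative of a DC function of one variable is a locally finite signed measure.
- For each finite measure $\lambda\ge0$ on $\mathbb R$ there is a convex function $m_\lambda$ with

$$m_\lambda''=\lambda,\qquad |m_\lambda(x)|\le\|\lambda\|\,|x|. \tag{2.1}$$

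For $n=1$ our question is elementary. If $\mathcal H\neq\emptyset$, take $h''$ to be the least upper bound of the measures $(\varphi'')_-$, $\varphi\in\mathcal F$. Every local control is then $h$ plus a convex function.

## 3. Operations with control functions

We begin with two tests for convexity.

**Lemma 3.1.**

(a) *Let $G$ be continuous on an open convex set. Suppose that near each point $z$ there is a convex minorant of $G$ that equals $G$ at $z$. Then $G$ is convex.*

(b) *Let $G$ be DC on an open rectangle $I\times I'$, and let $\gamma:I\to I'$ be locally Lipschitz. If $G$ is locally convex off the graph of $\gamma$ and $[G]\ge0$ on the graph, then $G$ is convex.*

*Proof.* (a) Otherwise, on some segment, the sum of $G$ and a strictly convex quadratic has an interior maximum. Replacing $G$ by its minorant at that point gives a strictly convex function with a local maximum, which is impossible.

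(b) Write $G=g_1-g_2$ with $g_i$ convex. Outside a null set $N\subset I$, the functions $\gamma$ and $g_i(\cdot,\gamma(\cdot))$ are differentiable. If $x\notin N$ and $z=(x,\gamma(x))$, then $\partial g_i(z)$ has zero width along $(1,\gamma'(x))$. It is therefore a segment, possibly degenerate, parallel to $\nu=(-\gamma'(x),1)$. Hence

$$[G]_e(z)=[G](z)\,|\langle\nu,e\rangle|\ge0\quad\text{for every }e.$$

Fix a slope $c$. By the one-dimensional area formula, for almost every $b$ the set $\{x:\gamma(x)-cx=b\}$ is locally finite and misses $N$. Along the line $y=cx+b$, the function $G$ is then convex between consecutive crossings of the graph, and its slope does not decrease at the crossings. So $G$ is convex on these lines, and on all lines by continuity. ∎

The next lemma inserts a local control into a global one. Its proof uses the smooth maximum, a familiar device in convex approximation (see, e.g., [1]).

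**Lemma 3.2.** *Let $h\in\mathcal H$ and $\tau>0$. Let $k$ be a control on a neighborhood $V$ of $\bar z$ with $\partial k(\bar z)\sqsubset\partial h(\bar z)+\tau\mathbb B$. Then there is $\tilde h\in\mathcal H$ such that*

$$0\le\tilde h(z)-h(z)\le\tau(1+2\|z-\bar z\|)\quad\forall z\in U$$

*and, for every unit vector $e$,*

$$[\tilde h]_e(\bar z)=[k]_e(\bar z),\qquad [\tilde h]_e\le\max\{[h]_e,[k]_e\}\ \text{ on }V,\qquad [\tilde h]_e=[h]_e\ \text{ off }V.$$

*Proof.* After adding an affine function to $k$, we have $k(\bar z)=h(\bar z)$ and $\partial k(\bar z)\subseteq\partial h(\bar z)+\tau\mathbb B$. Put $h_1:=h+2\tau\|\cdot-\bar z\|$, which has the same jumps as $h$ away from $\bar z$. For a small $r\in(0,1]$,

$$k(z)\le h_1(z)-\tfrac\tau2\|z-\bar z\|\quad\text{on }\bar z+2r\mathbb B\subset V.$$

Let $\delta:=\tau r/6$. Take a $\mathcal C^1$ convex function $\vartheta$ with $\vartheta(t)=t_+$ for $|t|\ge\delta$, and set $M(a,b):=a+\vartheta(b-a)$. The function $M$ is convex and nondecreasing in each variable, and $M(a+c,b+c)=M(a,b)+c$. Hence $\tilde h:=M(h_1,k+2\delta)$ is a control in the interior of the ball.

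This function equals $k+2\delta$ near $\bar z$ and equals $h_1$ where $\|z-\bar z\|\ge r$. Extend it by $h_1$ to $U$. We have $0\le\tilde h-h_1\le2\delta\le\tau$. By the chain rule, each jump of $\tilde h$ in the ball is a convex combination of the jumps of $h_1$ and $k$. ∎

**Corollary 3.3.** *Suppose that $\mathcal H\ne\emptyset$, and let $S\subset U$ be countable. Assume that near each $z\in S$ there are controls $k$ with $\operatorname{diam}\partial k(z)$ arbitrarily small. Then some $h\in\mathcal H$ is differentiable at every point of $S$.*

*Proof.* For $z\in S$, a coordinate direction $e$, and $m\in\mathbb N$, the set $\{h\in\mathcal H:[h]_e(z)<1/m\}$ is open. It is dense by Lemma 3.2. Apply Baire's theorem. ∎

## 4. Least controls in the plane

Throughout this section $n=2$.

**Theorem 4.1.** *Let $U\subseteq\mathbb R^2$ be open and convex, and suppose that $\mathcal F$ has a control on $U$. Then the controls that are least at every point of $U$ form a residual, hence dense, subset of $\mathcal H$.*

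The proof needs two lemmas. The first combines two controls at one point. The second shows that an unnecessarily large jump can be reduced throughout a fixed neighborhood by arbitrarily small perturbations.

### 4.1. Two controls at one point

For a nonempty compact convex set $A\subset\mathbb R^2$, let $\mu_A:=s+s''$, where $s(\theta)=\sigma_A(\cos\theta,\sin\theta)$. This is the length measure of $A$ on the unit circle. We recall its properties (see [12]).

- The map $A\mapsto\mu_A$ is additive. It identifies these sets, modulo translations, with the finite measures $\mu\ge0$ satisfying $\int e\,d\mu(e)=0$.
- The mass of $\mu_A$ is the perimeter of $A$, and $\mu_A(\{e\})$ is the length of the face with outer normal $e$. In particular, $\sigma_A$ is differentiable at $e$ when $e$ is not an atom.
- If $\mu_B\ge\mu_A$ on an open arc, then $\sigma_B-\sigma_A$ is locally convex in the corresponding open sector.

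Given a finite measure $\lambda\ge0$ with $b=\int e\,d\lambda(e)$, let $B(\lambda)$ be a set with length measure $\lambda+\|b\|\delta_{-b/\|b\|}$. The Dirac term is omitted if $b=0$. Closing a measure with one atom is the idea behind planar minimal pairs; compare [2, 13, 14]. We need the implication

$$0\le\lambda\le\mu_A\quad\Longrightarrow\quad B(\lambda)\sqsubset A. \tag{4.1}$$

To see it, let $D:=B(\mu_A-\lambda)$, and let $L$ be a segment of length $\|b\|$ orthogonal to $b$. The sets $B(\lambda)+D$ and $A+L$ have the same length measure, and a face of $D$ contains a translate of $L$. Thus $B(\lambda)+L\sqsubset A+L$, and we cancel $L$.

**Lemma 4.2.** *Let $h_1,h_2$ be controls near $\bar z$. For every $\tau>0$ there is a control $k$ near $\bar z$ with*

$$\partial k(\bar z)\sqsubset\partial h_i(\bar z)+2\tau\mathbb B,\qquad i=1,2.$$

*Proof.* Assume that $\bar z=0$ and $h_i(0)=0$. Put $A_i:=\partial h_i(0)$, $\mu_i:=\mu_{A_i}$, and $r_i:=h_i-\sigma_{A_i}$.

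Approximate a Hahn decomposition of $\mu_1-\mu_2$ by finite unions of arcs. This gives unit vectors $e_1,\dots,e_N,e_{N+1}=e_1$ in cyclic order and labels $i(l)\in\{1,2\}$ with the following properties. No $e_l$ is an atom of $\mu_1+\mu_2$, consecutive angles are less than $\pi$, and the measure $\lambda$ equal to $\mu_{i(l)}$ on the arc from $e_l$ to $e_{l+1}$ satisfies

$$\|(\lambda-\mu_i)_+\|\le\tau,\qquad i=1,2.$$

The sum of $(\lambda-\mu_i)_+$ and its antipodal image is the length measure of a set $E_i$ of diameter at most $\tau$. Since $\lambda\le\mu_{A_i+E_i}$, (4.1) gives

$$B:=B(\lambda)\sqsubset A_i+\tau\mathbb B,\qquad i=1,2. \tag{4.2}$$

Let $S_l$ be the closed sector spanned by $e_l$ and $e_{l+1}$. Writing $z=\xi e_l+\zeta e_{l+1}$, define near the origin

$$q_l(z):=r_{i(l)}(\xi_+e_l)+r_{i(l)}(\zeta_+e_{l+1}).$$

On each ray from the origin, $r_i$ is convex with initial value and slope zero. Therefore $q_l$ is convex and $q_l(z)=o(\|z\|)$. Moreover, $q_l=r_{i(l)}$ on the boundary of $S_l$. So the function $u$ equal to $r_{i(l)}-q_l$ on each $S_l$ is well defined and continuous. Set

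$$k(z):=\sigma_B(z)+u(z)+\sum_{l=1}^Nq_l(z)+\frac\tau N\sum_{l=1}^N|\langle e_l^\perp,z\rangle|,$$

where $e_l^\perp$ is a unit vector orthogonal to $e_l$.

Let $\varphi\in\mathcal F$. In the interior of $S_l$, the function $\varphi+k$ is the sum of $\varphi+h_{i(l)}$, of $\sigma_B-\sigma_{A_{i(l)}}$, and of convex terms. It is thus locally convex there.

Next consider the ray through $e_l$, and rotate so that $e_l=(1,0)$. Near a nonzero point of the ray, $u$ is glued from DC functions $u_1$ above and $u_2$ below. It is DC because it equals $u_1(x,y_+)+u_2(x,\min\{y,0\})-u_1(x,0)$.

As $t\downarrow0$, the functions $h_i(t\,\cdot)/t$ converge to $\sigma_{A_i}$, which is differentiable at $e_l$. Hence $r_i^\pm(te_l)\to0$. The one-sided derivatives of all the $q_j$ also tend to zero. Consequently $[u](te_l)\to0$ and $[h_1](te_l)\to0$, and

$$[\varphi+k](te_l)\ge[k-h_1](te_l)\ge\frac{2\tau}N+[u](te_l)-[h_1](te_l)>0$$

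for $0<t<t_0$, with $t_0$ independent of $\varphi$.

By Lemma 3.1(b), every $\varphi+k$ is locally convex on one punctured disc. It is convex on segments that miss the origin, and so on the whole disc by continuity. Thus $k$ is a control. Finally, $u$ and the $q_l$ are $o(\|z\|)$, so $\partial k(0)\subseteq B+\tau\mathbb B$. Now use (4.2). ∎

### 4.2. Splitting a jump along a curve

The large jumps near a given point lie on a curve, but they may occupy an arbitrary closed subset of it. We first fill all but finitely many gaps of that subset, using the better local control. We then move part of the jump to a neighboring curve.

**Lemma 4.3.** *Let $h\in\mathcal H$, and let $k$ be a control near $\bar z$ with $[k]_e(\bar z)<[h]_e(\bar z)$. Then there are a neighborhood $V$ of $\bar z$ and a number $\theta<[h]_e(\bar z)$ such that $h$ lies in the closure of*

$$\{\tilde h\in\mathcal H:\ [\tilde h]_e\le\theta\text{ on }V\}.$$

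*Proof.* Assume that $\bar z=0$ and $e=(0,1)$. Adding multiples of $y$ to $h$ and $k$, we arrange that $h^\pm(0)=\pm a$ and $k^+(0)=-k^-(0)<a$. Choose $\eta,\rho>0$ such that $[-\rho,\rho]^2$ lies in both domains and

$$|h^\pm|\le a+\eta/4,\qquad |k^\pm|\le a-4\eta\qquad\text{on }[-\rho,\rho]^2. \tag{4.3}$$

In particular $a\ge4\eta$. We take $\theta:=2a-\eta/2$ and proceed through three claims.

*Claim 1. There are an open interval $I_0\subseteq(-\rho,\rho)$ containing $0$ and a DC function $\gamma:I_0\to(-\rho,\rho)$ with $\gamma(0)=0$ such that*

$$h^+(x,\gamma(x))\ge a-3\eta,\qquad h^-(x,\gamma(x))\le a-2\eta. \tag{4.4}$$

We use a difference of two marginal functions, in the spirit of [15]. Let $p_1:=a-3\eta$ and $p_2:=a-2\eta$, and define

$$v_i(x):=\min_{|y|\le\rho}\big(h(x,y)-p_iy\big),\qquad\gamma:=(v_1-v_2)/\eta.$$

The $v_i$ are convex. At $x=0$ both minima are attained only at $y=0$. Hence, for small $x$, any minimizers $y_1,y_2$ are interior and satisfy $h^-(x,y_i)\le p_i\le h^+(x,y_i)$. Testing each minimum at the other minimizer gives $y_1\le\gamma(x)\le y_2$. Monotonicity of the slopes proves the claim.

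Let $\Gamma(E)$ denote the graph of $\gamma$ over $E\subseteq I_0$. On $I_0\times[-\rho,\rho]$ put

$$c(x):=(h-k)(x,\gamma(x)),\qquad\hat k(x,y):=k(x,y)+c(x).$$

The function $c$ is DC, and $\hat k=h$ on the graph. By (4.3) and (4.4), $\hat k<h$ above the graph. We also have $\hat k<h$ below the graph at every abscissa $x$ satisfying

$$h^-(x,\gamma(x))\le-a+3\eta. \tag{4.5}$$

Since $x=0$ satisfies (4.5), we may shrink $I_0$ so that $\hat k<h$ on $I_0\times\{-\rho,\rho\}$.

Fix a compact interval $I\subset I_0$ with $0$ in its interior. Let $K$ be the set of $x\in I$ satisfying (4.5), which is compact because $h^-$ is lower semicontinuous. Put $V:=\operatorname{int}I\times(-\rho,\rho)$. With these objects fixed, let $\varepsilon>0$.

*Claim 2. There are a finite union $O\subset I$ of open intervals, with $K\setminus O$ finite, and $h_1\in\mathcal H$ with $|h_1-h|\le\varepsilon(1+|x|)$, such that*

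$$[\varphi+h_1]\ge\eta\quad\text{on }\Gamma(O)\quad\forall\varphi\in\mathcal F, \tag{4.6}$$

$$[h_1]\le2a+\eta/2\ \text{ on }V,\qquad[h_1]\le2a-7\eta/4\ \text{ on }V\setminus\Gamma(O\cup K). \tag{4.7}$$

Form $O$ by removing from $(\min K,\max K)$ the closures of finitely many gaps of $K$. Then $\partial O\subseteq K$ and $K\setminus O$ is finite. The continuous function $(\hat k-h)_+$ vanishes on $K\times[-\rho,\rho]$, and $|c''|$ is finite on $I$. So, if enough gaps are removed,

$$(\hat k-h)_+\le\varepsilon\ \text{ on }O\times[-\rho,\rho],\qquad|c''|(O\setminus K)\le\varepsilon.$$

Let $H:=\max\{h,\hat k\}$ on $O\times[-\rho,\rho]$ and $H:=h$ on the rest of $U$. The two definitions agree on the boundary, so $H$ is continuous. Put $h_1:=H+m_\lambda(x)$, where $\lambda$ is the restriction of $|c''|$ to $O\setminus K$. The bound on $h_1-h$ follows from (2.1).

At a point where $H=h$, the convex function $\varphi+h+m_\lambda$ touches $\varphi+h_1$ from below. At a point where $H>h$, the abscissa lies in the open set $O\setminus K$, and nearby

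$$\varphi+h_1=(\varphi+k)+(c+m_\lambda),$$

which is convex. Lemma 3.1(a) gives $h_1\in\mathcal H$.

On $\Gamma(O)$ we have $H^+=h^+$ and $H^-\le k^-$. Convexity of $\varphi+k$ gives $\varphi^-+k^-\le\varphi^++k^+$. Hence $[\varphi+h_1]\ge h^+-k^+\ge\eta$, which is (4.6).

In $V$ the slopes $H^\pm$ have absolute value at most $a+\eta/4$. They are at most $a-2\eta$ below the graph and at least $a-3\eta$ above it. On the graph over $I\setminus(O\cup K)$ we have $H^-=h^->-a+3\eta$. As $a\ge4\eta$, these bounds give (4.7).

*Claim 3. There is $h_2\in\mathcal H$ with $|h_2-h_1|\le C\varepsilon(1+|x|)$, where $C$ does not depend on $\varepsilon$, such that $[h_2]\le\theta$ at all but finitely many points of $V$.*

Approximate a Hahn decomposition of $\gamma''$ by intervals. This splits $O$, up to a finite set, into disjoint finite unions $O_+$ and $O_-$ of open intervals with

$$(\gamma'')_-(O_+)+(\gamma'')_+(O_-)\le\varepsilon.$$

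Take $s\in\mathcal C^2(\mathbb R)$ positive on $O_+$, negative on $O_-$, and zero elsewhere, with $|s|,|s''|\le\varepsilon$. Let $m$ be the function (2.1) for the measure

$$(\gamma'')_-|_{O_+}+(\gamma'')_+|_{O_-}+|s''|\,dx.$$

Then $m-s$ is convex, $m+\gamma$ is locally convex on $O_+$, and $m-\gamma-s$ is locally convex on $O_-$. Define

$$P(x,y):=\big(y-\gamma(x)-s(x)\big)_+-\big(y-\gamma(x)\big)_+$$

for $x\in I_0$, and $P:=0$ for other $x$. Set $h_2:=h_1+\eta(P+m)$. Since $|P|\le\varepsilon$, the required estimate on $h_2-h_1$ holds.

The function $P+m$ is locally convex off $\Gamma(I_0)$. This is clear for $x\notin I$, and two cases remain.

- Above the graph, $P=\max\{-s,\gamma-y\}$. If $s(x)>0$, both branches become locally convex when $m$ is added. If $s(x)\le0$, then $P=-s$ near the point.
- Below the graph, $P=\max\{0,y-\gamma-s\}$. If $s(x)<0$, both branches become locally convex when $m$ is added. If $s(x)\ge0$, then $P=0$ near the point.

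On the graph, $[P]=-1$ over $O_+\cup O_-$ and $[P]=0$ elsewhere. By (4.6), $[\varphi+h_2]\ge0$ on the whole graph. Lemma 3.1(b) now shows that $h_2\in\mathcal H$.

Since $[P]\le1$ everywhere, (4.7) gives $[h_2]\le2a-\eta/2$ on $V$, except possibly on the graph over the finite set $(O\cup K)\setminus(O_+\cup O_-)$. This proves Claim 3.

It remains to remove the exceptional points. Let $z_1\in V$ be one of them, and let $0<\tau\le\eta$. Lemma 4.2, applied to $h_2$ and $k$, gives a control $k_1$ near $z_1$ with

$$\partial k_1(z_1)\sqsubset\partial h_2(z_1)+2\tau\mathbb B,\qquad[k_1](z_1)\le2a-8\eta+4\tau<\theta.$$

By upper semicontinuity, $[k_1]<\theta$ near $z_1$. Lemma 3.2 then removes this exception without creating another, and the change tends to zero with $\tau$. Repeating this step finitely many times, we obtain controls arbitrarily close to $h_2$ whose jumps are at most $\theta$ on all of $V$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎

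### 4.3. Proof of the theorem and consequences

*Proof of Theorem 4.1.* Let $Q$ range over the closed discs in $U$ with rational center and radius, and let $e$ range over a countable dense set of directions. Each function

$$J_{Q,e}(h):=\max_{z\in Q}\,[h]_e(z)$$

is finite and upper semicontinuous on $\mathcal H$. Hence the common points of continuity of these functions form a residual set. Let $h$ be such a point, and fix $z\in U$. We claim that

$$[h]_e(z)\le[k]_e(z)\quad\text{for every unit vector $e$ and every control $k$ near $z$.} \tag{4.8}$$

If this failed, it would fail for some $e$ in the dense set. Take $V$ and $\theta$ from Lemma 4.3, and a disc $Q$ with $z\in Q\subset V$. Then $J_{Q,e}(h)>\theta$, while $h$ is a limit of controls with $J_{Q,e}\le\theta$. This contradicts continuity.

Now let $\tilde h$ be any control near $z$, and put $A:=\partial h(z)$. Given $\tau>0$, Lemma 4.2 provides a control $k$ near $z$ such that, after adding a linear function, $B:=\partial k(z)$ satisfies

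$$B\subseteq A+2\tau\mathbb B,\qquad B\sqsubset\partial\tilde h(z)+2\tau\mathbb B.$$

By (4.8), for every unit vector $e$,

$$\sigma_A(e)\le\sigma_B(e)+\sigma_B(-e)-\sigma_A(-e)\le\sigma_B(e)+2\tau.$$

Thus $A\sqsubset\partial\tilde h(z)+4\tau\mathbb B$. The translation vectors remain bounded as $\tau\downarrow0$, so $A\sqsubset\partial\tilde h(z)$. ∎

**Corollary 4.4.** *Let $U\subseteq\mathbb R^2$ be open and convex. A function $f:U\to\mathbb R$ is a difference of two $\mathcal C^1$ convex functions if and only if, near each $z\in U$, it is a difference of two convex functions differentiable at $z$.*

*Proof.* Only sufficiency needs proof. By [7], $f$ has a control on $U$. Choose one, $h$, that is least everywhere. Then $h$ and $f+h$ are convex and everywhere differentiable, hence of class $\mathcal C^1$. ∎

Recall that $z$ is *critical* for a decomposition $g-h$ if $\partial g(z)\cap\partial h(z)\ne\emptyset$.

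**Corollary 4.5.** *Every DC function $f$ on an open convex set $U\subseteq\mathbb R^2$ has a decomposition $f=g-h$ with the following property. For every $z\in U$ and every decomposition $f=\tilde g-\tilde h$ near $z$, there is a vector $v$ with*

$$\partial g(z)+v\subseteq\partial\tilde g(z),\qquad\partial h(z)+v\subseteq\partial\tilde h(z).$$

*In particular, for every linear function $\ell$, if $z$ is critical for $(g+\ell)-h$, then it is critical for $(\tilde g+\ell)-\tilde h$.*

*Proof.* Take $h$ least everywhere. This gives $v$ and the second inclusion. The first follows by cancellation from $\partial g(z)+\partial\tilde h(z)=\partial\tilde g(z)+\partial h(z)$. ∎

For $f=\sigma_A-\sigma_B$ and $z=0$, this reduces to the uniqueness theorem of [5, 13]. In general $(\partial g(z),\partial h(z))$ need not be a minimal pair, as the examples in [9, 10] show. It is least among the pairs that come from actual decompositions of $f$.

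## 5. A counterexample in dimension three

Let $y$ denote the second coordinate of $\mathbb R^n$, and equip the hyperplane $\Pi:=\{y=0\}$ with $(n-1)$-dimensional Lebesgue measure.

**Theorem 5.1.** *For every $n\ge3$ there is a DC function $f\in\mathcal C^1(\mathbb R^n)$, whose gradient is Hölder continuous with every exponent less than one, such that:*

(i) *for every $\varepsilon>0$, some control $h$ of $f$ on $\mathbb R^n$ satisfies $\operatorname{diam}\partial h(z)\le\varepsilon$ for all $z$;*

(ii) *for every countable set $S$, some control of $f$ on $\mathbb R^n$ is differentiable at all points of $S$;*

(iii) *every control of $f$ on an open convex set $V$ is nondifferentiable at almost every point of $V\cap\Pi$.*

We place small oscillations at several heights inside thin tubes close to $\Pi$. A control with a jump across $\Pi$ can compensate for the different heights separately. A control without a jump must compensate for all of them on $\Pi$ itself, and this forces large curvature there.

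Fix $\chi\in\mathcal C^\infty(\mathbb R)$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. The following lemma describes one tube.

**Lemma 5.2.** *There is a constant $c_0>0$ with the following property. Let $N\ge2$ be an integer, and put $s_N:=1/(4N^2)$. There are points $P_m=(ms_N,Y_m,0)$, $m\in\mathbb Z$, with $1<Y_m<2$, and functions $a_N,b_N\in\mathcal C^\infty(\mathbb R^3)$, periodic in the first variable and supported in $\Sigma:=\mathbb R\times(1,2)\times(-1,1)$, such that*

$$0\le a_N\le1,\qquad a_N=1\ \text{ on each }P_m+\tfrac{s_N}2\mathbb B,\qquad|b_N|\le c_0,\qquad\nabla^2b_N\succcurlyeq(Na_N-c_0)I.$$

*Proof.* Let $\beta(Z):=3\chi(\|Z\|)\sqrt{\|Z\|^2+N^{-2}}$. The least eigenvalue of the Hessian of the square root is $N^{-2}(\|Z\|^2+N^{-2})^{-3/2}$. Hence $\nabla^2\beta\succcurlyeq NI$ on $\frac1N\mathbb B$ and $\nabla^2\beta\succcurlyeq0$ on $\frac12\mathbb B$. Outside $\frac12\mathbb B$ the Hessian is bounded independently of $N$. So $|\beta|\le c_0$ and $\nabla^2\beta\succcurlyeq-c_0I$ for an absolute constant $c_0$.

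Put $\ell:=1/(4N)$ and $Y_m:=1+(2\bar m+1)\ell$, where $\bar m\in\{0,\dots,2N-1\}$ is the residue of $m$ modulo $2N$. Two distinct points $P_m$ differ by at least $2\ell$ in the first coordinate if their residues agree, and in the second coordinate otherwise. The open balls of radius $\ell$ around them are therefore disjoint, and they lie in $\Sigma$. Since $s_N=\ell/N$, the functions

$$a_N(Z):=\sum_m\chi\Big(\frac{\|Z-P_m\|}{s_N}\Big),\qquad b_N(Z):=\sum_m\ell^2\beta\Big(\frac{Z-P_m}\ell\Big)$$

have the required properties. ∎

*Proof of Theorem 5.1.* It suffices to treat $n=3$. For larger $n$, let $f$ be independent of the extra variables. Then (i) and (ii) persist, and (iii) follows by restricting to three-dimensional slices and using Fubini's theorem. Write $z=(x,y,w)$.

Choose a map $p:\mathbb N\to\mathbb N$ that takes every value infinitely often and satisfies $p(i)\le i$. Enumerate the rationals and set $r_0:=1$. At step $i\ge1$, let $w_i$ be the first rational outside the intervals $I_j$ with $j<i$ and $p(j)=p(i)$. Choose $0<r_i\le r_{i-1}/2$ so that $I_i:=[w_i-2r_i,w_i+2r_i]$ misses those intervals. Then

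$$G_p:=\bigcup_{p(i)=p}I_i\quad\text{contains }\mathbb Q\text{ and has measure at most }2^{3-p}. \tag{5.1}$$

Define

$$Z_i(z):=\Big(\frac x{r_i},\frac y{r_i^2},\frac{w-w_i}{r_i}\Big),\qquad\Sigma_i:=Z_i^{-1}(\Sigma).$$

The open tubes $\Sigma_i$ lie in the pairwise disjoint slabs $r_i^2<y<2r_i^2$. For each $i$, with $p=p(i)$ and $N=4^p$, put

$$\alpha_i:=a_N\circ Z_i,\qquad\beta_i:=r_i^2\,b_N\circ Z_i,\qquad\tau_i:=r_is_N,\qquad u_i(z):=2^p\omega_i^{-2}\cos(\omega_ix)\,\alpha_i(z).$$

The derivatives of $\alpha_i$ are bounded, and the mean value of $(\cos)_+$ is $1/\pi>1/4$. We can therefore choose $\omega_i$ so large that, with $e_1=(1,0,0)$,

$$\|u_i\|_\infty+\|\nabla u_i\|_\infty\le2^{-i^2-1},\qquad\big\|\nabla^2u_i+2^p\cos(\omega_ix)\,\alpha_i\,e_1e_1^\top\big\|\le2^{-p}, \tag{5.2}$$

$$\int_L(\cos\omega_ix)_+\,dx\ge\tau_i/4\quad\text{for every interval $L$ of length }\tau_i. \tag{5.3}$$

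Let $f:=\sum_iu_i$. By (5.2), $f$ is of class $\mathcal C^1$ and

$$\|\nabla u_i(z)-\nabla u_i(z')\|\le\min\{2^{-i^2},\,2^{i+1}\|z-z'\|\}.$$

These bounds give summable Hölder seminorms for every exponent less than one.

The function $f$ and the family $\{u_i\}$ have the same controls. Indeed, $f=u_i$ on the open set $\Sigma_i\supset\operatorname{supp}u_i$, so a control of $f$ makes each $u_i$ locally convex when added to it. Conversely, a common control of the $u_i$ controls their finite sums, because the supports are disjoint. It then controls $f$ by passage to the limit.

*Claim 1. Assertions* (i) *and* (ii) *hold.*

Put $c_1:=\|\chi''\|_\infty$ and

$$D_p(w):=\sum_{p(i)=p}r_i^2\,\chi\Big(\frac{w-w_i}{2r_i}\Big),\qquad Q_p(z):=12\Big(\sqrt{y^2+D_p(w)^2}+c_1w^2\Big)+\tfrac12\|z\|^2.$$

The summands of $D_p$ have disjoint supports and second derivatives bounded by $c_1$. Thus $0\le D_p\le1$, and $tD_p(w)+c_1w^2$ is convex for $|t|\le1$. Since

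$$\sqrt{y^2+D_p^2}=\max_{s^2+t^2\le1}(sy+tD_p),$$

the function $Q_p$ is convex.

If $p(i)=p$, then $D_p=r_i^2$ and $0<y<2r_i^2$ on $\Sigma_i$. Using $5^{3/2}<12$ and Lemma 5.2, we obtain on this tube

$$\nabla^2Q_p\succcurlyeq E_i:=\operatorname{diag}(1,r_i^{-2},1),\qquad\nabla^2\beta_i\succcurlyeq(4^p\alpha_i-c_0)E_i.$$

Consider

$$k_p:=c_0Q_p+\tfrac12\|\cdot\|^2+\sum_{p(i)=p}\beta_i.$$

If the sum is truncated, the resulting function is locally convex everywhere. Hence the limit $k_p$ is convex. On each $\Sigma_i$ with $p(i)=p$ we have $\nabla^2k_p\succcurlyeq4^p\alpha_ie_1e_1^\top+I$. By (5.2), $2^{-p}k_p$ controls every $u_i$ with $p(i)=p$.

Up to an error bounded independently of $p$, the function $k_p$ equals $12c_0|y|$ plus a fixed quadratic form. So there is a constant $c_2$ with

$$k_p(z+e)+k_p(z-e)-2k_p(z)\le c_2$$

for all $p$, all $z$, and all unit vectors $e$. For $P\in\mathbb N$, the function

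$$h_P:=\frac{2^P+1}2\|\cdot\|^2+\sum_{p>P}2^{-p}k_p$$

is finite and controls all the $u_i$, since its first term controls those with $p(i)\le P$.

The jump of a convex function is at most its second difference with unit step. Applying this to the series gives $\operatorname{diam}\partial h_P(z)\le c_22^{-P}$ for all $z$. This proves (i), and (ii) follows from Corollary 3.3.

*Claim 2. Let $h$ be a control of $f$ near $z_0=(x_0,0,w_0)$ that is differentiable at $z_0$. If $w_0\notin G_p$, then $x\mapsto h(x,0,w_0)-2^{p-5}x^2$ is convex near $x_0$.*

Let $N=4^p$. Subtracting a linear function, we may assume that $\nabla h(z_0)=0$. Then $h$ is Lipschitz with constant $\kappa:=2^{p-7}s_N^2$ on some ball $z_0+2\rho\mathbb B$.

The set $G_p$ is dense, and $w_0$ belongs to none of its closed intervals. So there is a sequence of indices $i\to\infty$ with $p(i)=p$ and $w_i\to w_0$. Take a large such $i$, write $\tau=\tau_i$, and let $m$ be an integer with $|m\tau-x_0|\le\rho$. Put

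$$\Delta_m(y):=h((m+1)\tau,y,w_i)-2h(m\tau,y,w_i)+h((m-1)\tau,y,w_i).$$

At the height $y_m:=r_i^2Y_m$ we have $f(x,y_m,w_i)=2^p\omega_i^{-2}\cos\omega_ix$ for $|x-m\tau|\le\tau/2$. Let the measure $\mu$ be the second derivative of $h(\cdot,y_m,w_i)$. Both $h$ and $f+h$ are convex, so $\mu\ge2^p(\cos\omega_ix)_+\,dx$ on that interval. By (5.3),

$$\Delta_m(y_m)=\int(\tau-|x-m\tau|)_+\,d\mu(x)\ge2^{p-3}\tau^2.$$

On the other hand,

$$|\Delta_m(y_m)-\Delta_m(0)|\le4\kappa y_m\le8\kappa r_i^2=2^{p-4}\tau^2.$$

Hence $\Delta_m(0)\ge2^{p-4}\tau^2$ for all these $m$. The piecewise linear interpolant of $h(x,0,w_i)-2^{p-5}x^2$ on the grid $\tau_i\mathbb Z$ is therefore convex on $(x_0-\rho,x_0+\rho)$. Letting $i\to\infty$ along the sequence proves the claim.

To finish, note that by (5.1) and the Borel–Cantelli lemma, almost every $w_0$ belongs to only finitely many $G_p$. Fix such a $w_0$ and a control $h$ on $V$. If $h$ is differentiable at $(x_0,0,w_0)$, Claim 2 applies for all large $p$ and gives

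$$\lim_{t\to0}\frac{h(x_0+t,0,w_0)-2h(x_0,0,w_0)+h(x_0-t,0,w_0)}{t^2}=+\infty.$$

A convex function of one variable has a finite second derivative almost everywhere, so these $x_0$ form a null set. The points of differentiability of $h$ form a Borel set, and (iii) follows from Fubini's theorem. ∎

*Remark 5.3.* Theorem 4.1 and Corollaries 4.4 and 4.5 all fail for this function. By (ii), a control that is least at a point must be differentiable there, and by (iii) no control is differentiable everywhere. The dimension of the set in (iii) cannot be increased, because the singular points of a convex function lie on countably many Lipschitz hypersurfaces [15].

## 6. Semi-infinite and cone-constrained programming

Assumption 5.9 of [4] at a point $\bar z$ has two parts. The data of (1.1) must have a common control near $\bar z$ that is differentiable at $\bar z$. They must also satisfy finiteness, compactness, and upper semicontinuity conditions that do not involve the control. In the plane, the control can be fixed once and for all.

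**Corollary 6.1.** *Suppose that the real-valued data $\psi$ and $\varphi_t$, $t\in T$, have a finite common control on $\mathbb R^2$. Then they have one, $h_0$, such that at every point where [4, Assumption 5.9] holds with some control, it holds with $h_0$. The same $h_0$ has this property after arbitrary affine functions are added to the data.*

*Proof.* Apply Theorem 4.1 to $\mathcal F=\{\psi\}\cup\{\varphi_t:t\in T\}$. Affine terms do not change the controls. ∎

The argument also covers a cone constraint $F(z)\in K$ with $z\in\mathbb R^2$, as in [4, Theorem 6.5]. One takes $\mathcal F=\{\psi\}\cup\{\langle y^*,F\rangle:\|y^*\|_1=1\}$.

In higher dimensions even countably many controls are insufficient. Let $T:=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. Take the functions $u_i$ of section 5, put $u_\infty:=0$, and consider, for $v\in\mathbb R^n$ with $v_2<0$, the problem

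$$\min\ \tfrac12\|z-v\|^2\quad\text{s.t.}\quad u_t(z)-y\le0\ \ \forall t\in T. \tag{6.1}$$

Each constraint is of class $\mathcal C^\infty$, and the values and gradients of the constraints are jointly continuous in $(t,z)$. The controls of the data do not depend on $v$.

**Corollary 6.2.** *Let $n\ge3$. For every $v$ with $v_2<0$, problem* (6.1) *has a unique solution $\bar z(v)$, and [4, Assumption 5.9] holds there with some control. However, for any countable collection of controls and almost every such $v$, no member of the collection is differentiable at $\bar z(v)$.*

*Proof.* Each $u_i$ vanishes near $\Pi$ and is $1$-Lipschitz. The feasible set is therefore $\{y\ge0\}$, and $\bar z(v)$ is the orthogonal projection of $v$ onto $\Pi$. The controls of the data are exactly those of $f$. The assertions now follow from Theorem 5.1(ii) and (iii), and Fubini's theorem. ∎

The multiplier rule itself does hold in (6.1), where every constraint gradient at the solution is $(0,-1,0,\dots,0)$. What fails is the possibility of meeting the hypothesis of [4, Theorem 5.10] with controls chosen in advance.

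## 7. Concluding remarks

For data with a finite common control on $\mathbb R^n$, the control in the local conditions of [4] can always be chosen independently of the point if and only if $n\le2$. In the plane, one control minimizes the entire subdifferential at all points. From dimension three on, every fixed choice can fail for almost every parameter of a program with smooth constraints.

The planar argument rests on (2.1). Along a curve, the cost of restoring convexity is the mass of a measure, and that mass can be made small by discarding finitely many gaps. Theorem 5.1 shows that the conclusion of Lemma 4.3 has no counterpart in higher dimensions. Finally, Theorem 4.1 is an existence result obtained from Baire's theorem. It gives no algorithm for computing a least control.
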